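# Pulses or local time? Singular control of stochastic Volterra integral equations with density-dependent prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a population with memory should be harvested continuously or in pulses. Suppose that its density is
$$X(t)=\phi(t)+\int_0^t b(t,s,X(s))ds-\int_{[0,t)}\{h_0(t,s)+c(t)(t-s)^a\}d\xi(s),$$
where $\xi$ is the singular control, $c>0$, $0<a<1$, $h_0$ is $\gamma$-Hölder, and $\phi$ is a martingale plus a $\gamma$-Hölder process. The price of each unit equals the density at which it is caught, and the terminal reward is nondecreasing. Under smoothness and moment assumptions, we prove that if $2a\le\gamma$, then every optimal control is a pure jump process, although there are no fixed costs. Whenever $2a>\gamma$, we construct an example whose unique optimal control is a local time. For $\gamma=1$ the threshold is thus $a=1/2$.

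We also treat smooth nonlinear equations with state-dependent noise, when each catch is paid at the pre-harvest price and this price is uniformly increasing in the density. Under a finite quota, an optimal control then exists, and every optimal control has finitely many pulses. Finally, we apply the results to a linear harvesting model with multiplicative noise.

**MSC(2020):** 60H20, 93E20, 49N25, 60J55, 91B76.

**Keywords:** Stochastic Volterra integral equation; singular control; pulse harvesting; local time; partial information.

## 1 Introduction

Our starting point is a fish stock whose density solves the stochastic Volterra integral equation (SVIE)
$$X(t)=x_0+\int_0^t b_0(t,s)X(s)ds+\int_0^t\sigma_0(s)X(s)dB(s)-\int_{[0,t)}h(t,s)d\xi(s).\tag{1.1}$$
Here $\xi$ is the cumulative catch, and $h(t,s)$ is the effect at time $t$ of a unit caught at time $s$. The harvester maximises
$$\mathbb E\Big[\theta X(T+)+\int_{[0,T]}X(t)d\xi(t)\Big].\tag{1.2}$$

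This model is due to Agram, Labed, Øksendal and Yakhlef [2], who prove maximum principles for singular control of SVIEs. They connect (1.1)–(1.2) with a reflected forward-backward system, and suggest that the optimal control may be a local time on a threshold curve. As they observe, the Hamiltonian is not concave, so only their first order necessary conditions apply. These leave a basic question unanswered: *is the optimal catch taken continuously, or in pulses?*

The answer depends on how a pulse is paid. In (1.2) all of it is paid at the *pre-harvest price* $X(t)$. If instead each unit is paid at the density at which it is caught, the pulse earns the *mean price* $\frac12(X(t)+X(t+))$, and the pricing rule no longer favours pulses. We prove three results.

- **Mean price, additive noise.** Let $h(t,s)$ have an increasing cusp $(t-s)^a$, and let the other data be $\gamma$-Hölder up to a martingale. If the terminal reward is nondecreasing and $2a\le\gamma$, every optimal control consists of pulses only (Theorem 3.2).
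- **Sharpness.** If $2a>\gamma$, there are such data for which the unique optimal control is a local time. For $a>1/2$ it is Brownian local time (Theorem 3.4).
- **Pre-harvest price, smooth coefficients.** If the price is uniformly increasing in the density, every optimal control has finitely many pulses and no other part. Under a finite quota an optimal control exists (Theorem 3.5).

The first and third results allow partial information and degenerate noise.

The threshold comes from two competing estimates. Rounding the catch shows that the harvesting times have dimension at most $a$. Rounding the time shows that a continuous part of the control would need dimension at least $\gamma-a$.

For diffusions with a constant price, local time policies were obtained by Lungu and Øksendal [17] and by Alvarez and Shepp [5]. Prices that decrease with the density can lead to chattering, see Alvarez [3] and Alvarez *et al.* [4]. Pulses are usually produced by a fixed cost, as in Liu and Zervos [16]. Without one, they have been found in deterministic models by Erdlenbruch *et al.* [13], and in a solvable Markovian problem by De Angelis *et al.* [9]. The mean price functional is familiar from optimal execution [14, 1], where the kernel is assumed positive definite. An increasing cusp destroys that property.

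The work closest in method is that of Balagué *et al.* [6] and Carrillo, Figalli and Patacchini [8]. They use second variations to restrict the supports of deterministic minimisers of interaction energies. Our first estimate is an adapted version of their idea, and the perturbation we use is stratified resampling [15]. To our knowledge, the threshold and the results for Volterra equations are new.

Section 2 introduces the two roundings and Section 3 proves the main results. In Section 4 we return to (1.1), including a version with fractional growth. Existence is proved in the Appendix.

## 2 Randomised rounding

Let $(\Omega,\mathcal F,P)$ carry filtrations $\mathbb G\subseteq\mathbb F$ satisfying the usual conditions, and an $\mathbb F$-Brownian motion $B$. We view a singular control as a random measure $\xi\ge0$ on $[0,T]$ and write
$$\xi(t)=\xi[0,t),\qquad\Delta\xi(t)=\xi\{t\},\qquad|\xi|=\xi[0,T].$$
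Its atoms are called *pulses*. Fix a quota $K\in(0,\infty]$. The set $\mathcal K$ of admissible controls consists of all $\xi$ such that $\xi[0,t]$ is $\mathcal G_t$-measurable for each $t$, $|\xi|\le K$, and $|\xi|$ has moments of all orders.

We write $C$ for constants, and $\Lambda\ge1$ for random variables with moments of all orders. Both may change from line to line. They may depend on the data and on the control being rounded, but not on the mesh or the outcome of the rounding.

For $0<y<K$, define the $\mathbb G$-stopping time
$$\tau(y)=\inf\{t:\xi[0,t]\ge y\}\in[0,T]\cup\{\infty\}.$$
On $[0,T]$, $\xi$ is the image of Lebesgue measure under $\tau$.

**Definition 2.1** Let $\xi\in\mathcal K$.

(i) *Rounding the catch.* Cut $(0,K)$ by a grid of mesh $\delta\le1$ with a uniformly distributed offset. In each piece $I$, choose independently a uniform point $y_I$. The rounded control harvests the amount $|I|$ at time $\tau(y_I)$, whenever this time is finite.

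(ii) *Rounding the time.* Take a grid of mesh $r\le2$ on the time axis with a uniformly distributed offset. Let $\bar t$ be the minimum of $T$ and the first grid point in $[t,\infty)$. The rounded control is the image of $\xi$ under $t\mapsto\bar t$.

These auxiliary choices are independent of $\mathcal F$, and $\langle\cdot\rangle$ denotes the average over them. Every outcome gives a control in $\mathcal K$. Hence rounding an optimal control cannot increase its average performance.

Let $\nu_\delta(ds,dt)$ be the image under $(y,y')\mapsto(\tau(y),\tau(y'))$ of the measure
$$\delta^{-2}\Big(1-\frac{y'-y}{\delta}\Big)^+\mathbf 1_{\{0<y<y'<K\}}\,dy\,dy'.$$
It is carried by $\{s\le t\}$. We say that an interval *separates* $(s,t)$ if it contains exactly one of $s$ and $t$.

**Lemma 2.2** *Let $\xi+\eta$ be obtained by rounding the catch. The following hold for each $\omega$.*

1. *$\langle\eta\rangle=0$ as a measure, and $|\eta[0,t]|\le\delta$ for all $t$.*
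2. *If $k$ is bounded, Borel and symmetric on $[0,T]^2$, and is set to $0$ when an argument is $\infty$, then*
$$\Big\langle\iint k\,d\eta\,d\eta\Big\rangle=\delta^2\iint\{k(s,s)+k(t,t)-2k(s,t)\}\,d\nu_\delta.\tag{2.1}$$
3. *$\nu_\delta\{s<v\le t\}\le1/6$ for every $v\in\mathbb R$. In particular,*
$$\nu_\delta\{s\le T<t\}\le\tfrac16,\qquad\iint_{\{t\le T\}}(t-s)\,d\nu_\delta\le\tfrac T6.\tag{2.2}$$
4. *If $U\subset\mathbb R$ is an interval with $0<\xi(U)<K$, then*
$$\liminf_{\delta\to0}\nu_\delta\{U\text{ separates }(s,t)\}\ge\tfrac16.\tag{2.3}$$

Proof. Given the offset, $\eta$ is a sum of independent centred measures $\eta_I$, one for each piece. Only the piece containing $\xi[0,t]$ contributes to $\eta[0,t]$. This proves 1. Moreover,
$$\Big\langle\iint k\,d\eta_I\,d\eta_I\Big\rangle=|I|\int_Ik(\tau(y),\tau(y))dy-\iint_{I^2}k(\tau(y),\tau(y'))dy\,dy'.$$
Two levels $y<y'$ lie in the same piece with probability $(1-(y'-y)/\delta)^+$, which gives 2.

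The pairs $y<y_0<y'$ straddling a given level $y_0$ have weight at most
$$\delta^{-2}\int_0^\delta x(1-x/\delta)dx=\tfrac16,$$
with equality if $0<y_0<K$ and $\delta$ is small. Since $\tau$ is nondecreasing, 3 follows. For 4, note that $\tau^{-1}(U)$ is an interval of positive length with an endpoint in $(0,K)$. $\square$

**Lemma 2.3** *Let $0<a<1$ and $0\le s\le t\le T$. When the time is rounded,*
$$(t-s)^a-\langle(\bar t-\bar s)^a\rangle\ge4^{-a}(1-2^{a-1})\,r^a\,\mathbf 1_{\{r/4\le t-s\le r/2\}}.$$

Proof. The difference $\bar t-\bar s$ is at most $r$ times the number of grid points in $[s,t)$, and this number has mean $(t-s)/r$. By Jensen's inequality the left side is nonnegative. If $t-s\le r/2$, the number is $0$ or $1$, so
$$\langle(\bar t-\bar s)^a\rangle\le(t-s)r^{a-1}\le2^{a-1}(t-s)^a.\qquad\square$$

## 3 Optimality of pulses

Let the state solve
$$X(t)=\phi(t)+\int_0^tb(t,s,X(s))ds+\int_0^t\sigma(t,s,X(s))dB(s)-H(t),\tag{3.1}$$
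where $H(t)=\int_{[0,t)}h(t,s)d\xi(s)$. Put $X(t+)=X(t)-h(t,t)\Delta\xi(t)$, also for $t=T$. The performance functionals for the mean price and the pre-harvest price are
$$\bar J(\xi)=\mathbb E\Big[\int_0^Tf_0(t,X(t))dt+\int_{[0,T]}\frac{X(t)+X(t+)}2d\xi(t)+g(X(T+))\Big],$$
$$J(\xi)=\mathbb E\Big[\int_0^Tf_0(t,X(t))dt+\int_{[0,T]}f_1(t,X(t))d\xi(t)+g(X(T+))\Big].$$
As in [2], no sign constraint is placed on $X$.

**Problem 3.1** *Decide whether a maximiser of $\bar J$, or of $J$, over $\mathcal K$ can have a continuous part.*

The following assumptions are in force throughout. The functions $b,\sigma,f_1$ are deterministic and $C^3$. The functions $\partial_xb,\partial_x\sigma,\partial_xf_1$ and their derivatives up to order two are bounded. The functions $f_0,g$ are measurable, possibly random, and $C^2$ in $x$. Their values at $x=0$ and their first two $x$-derivatives are bounded by $\Lambda$.

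### 3.1 A sufficient condition for pulses

For $0<a<1$ and $0<\gamma\le1$, we say that $\mathbf H(a,\gamma)$ holds if the following conditions are satisfied.

- The noise enters through $\phi$, that is, $\sigma=0$. We have $\phi=N+A$, where $N$ is a continuous $\mathbb F$-martingale, $A$ is continuous and adapted, $|N|+|A|\le\Lambda$, and $A(s)-A(t)\le\Lambda(t-s)^\gamma$ for $s\le t$.
- $h(t,s)=h_0(t,s)+c(t)(t-s)^a$, where $c>0$ is deterministic and Lipschitz, $h_0(t,s)$ is $\mathcal F_t$-measurable, and $\|h_0\|_{C^{0,\gamma}}\le\Lambda$.
- $g$ is nondecreasing.

**Theorem 3.2 (Pulse harvesting)** *Assume $\mathbf H(a,\gamma)$ with $2a\le\gamma$, and let $\xi$ maximise $\bar J$ over $\mathcal K$. Then:*

1. *$\xi$ is purely atomic a.s.;*
2. *its closed support has upper box dimension at most $a$ a.s.;*
3. *$\mathbb E\sum_t(\Delta\xi(t))^p<\infty$ for every $p>2a/\gamma$.*

*If $K<\infty$, a maximiser exists on an extension of the probability space.*

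Proof. Existence is proved in Theorem 5.1. Put $D(t)=\int_0^tb(t,s,X(s))ds$ and $k(s,t)=h(s\vee t,s\wedge t)$. Then $\bar J=\mathbb E[j]$, where
$$j=\int(\phi+D)d\xi-\frac12\iint k\,d\xi\,d\xi+\int_0^Tf_0(t,X(t))dt+g(X(T+)).\tag{3.2}$$
A tilde denotes the change in a quantity caused by rounding. By optimality, $\mathbb E\langle\tilde j\rangle\le0$.

*Step 1: rounding the catch.* Set
$$I(p)=\iint_{\{t\le T\}}(t-s)^pd\nu_\delta,\qquad\varrho=\delta^2(1+I(2a)),\qquad c_*=\min c.$$
By (2.1), (2.2) and $\gamma\ge2a$, the average change of the quadratic term in (3.2) is
$$-\frac12\Big\langle\iint k\,d\eta\,d\eta\Big\rangle\ge c_*\delta^2I(a)-\Lambda\varrho.$$

For the other terms, fix $v$ and apply (2.1) to $f\otimes f$, where $f(s)=h(v,s)\mathbf 1_{\{s<v\}}$. We have $(f(s)-f(t))^2\le\Lambda(t-s)^{2a}$ if $t<v$, and $(f(s)-f(t))^2\le\Lambda$ if $s<v\le t$. Therefore
$$\langle\tilde H(v)\rangle=0,\qquad\langle\tilde H(v)^2\rangle\le\Lambda\varrho.$$
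Since $\tilde X=\tilde D-\tilde H$, Gronwall's lemma gives $\langle\tilde X(v)^2\rangle\le\Lambda\varrho$. Taylor's formula gives
$$|\langle\tilde X(v)\rangle|=|\langle\tilde D(v)\rangle|\le C\int_0^v\big\{|\langle\tilde X(s)\rangle|+\langle\tilde X(s)^2\rangle\big\}ds,$$
so $|\langle\tilde X(v)\rangle|\le\Lambda\varrho$ as well. These bounds are uniform in $v$ and also hold at $T+$. Hence the terms with $f_0$ and $g$ change on average by at most $\Lambda\varrho$.

The first term of (3.2) changes by
$$\int(\phi+D)d\eta+\int\tilde D\,d\xi+\int\tilde D\,d\eta.$$
The first integral has average zero, and the average of the second is bounded by $\Lambda\varrho$. Integration by parts bounds the third by $2\delta\int|\tilde D'|dt\le C\delta\int|\tilde X|dt$, whose average is at most $\Lambda\varrho$. Altogether,
$$\langle\tilde j\rangle\ge\delta^2\{c_*I(a)-\Lambda I(2a)-\Lambda\}.$$

Since $2a\le1$, for all $x\ge0$ we have
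$$\Lambda x^{2a}\le\tfrac{c_*}2x^a+\Lambda(2\Lambda/c_*)^{(1-2a)/a}x.$$
Together with $I(1)\le T/6$, this yields $\mathbb E\,I(a)\le C$, uniformly in $\delta$.

Let $L(r)$ be the Lebesgue measure of $\{v\in\mathbb R:\xi[v,v+r)>0\}$. The set of $v$ for which $[v,v+r)$ separates $(s,t)$ has measure $2\min(t-s,r)$ if $t\le T$, and measure $r$ if $s\le T<t$. Since
$$x^a=a(1-a)\int_0^\infty\min(x,r)r^{a-2}dr,$$
we get
$$\mathbb E\int_0^1r^{a-2}\int_{\mathbb R}\nu_\delta\{[v,v+r)\text{ separates }(s,t)\}\,dv\,dr\le C.$$
Let $\delta\to0$, using (2.3) and Fatou's lemma. The set of $v$ with $\xi[v,v+r)=K$ has measure at most $r$, so
$$\mathbb E\int_0^1r^{a-2}L(r)dr<\infty.$$
As $L$ is nondecreasing, it follows that, as $r\to0$,
$$L(r)=o(r^{1-a})\ \text{ a.s.},\qquad\mathbb EL(r)=o(r^{1-a}).\tag{3.3}$$
This proves point 2.

*Step 2: rounding the time.* This leaves $|\xi|$ unchanged, and hence also $\mathbb E\int Nd\xi=\mathbb E[N(T)|\xi|]$. The term $\int A\,d\xi$ decreases by at most $\Lambda r^\gamma$.

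For each $s$ we have $\int_0^T\{(v-s)_+^a-(v-\bar s)_+^a\}dv\le Cr$. Thus $\int|\tilde H|dv\le\Lambda r^\gamma$, and Gronwall's lemma gives
$$\sup|\tilde D|+\int_0^T|\tilde X|dv\le\Lambda r^\gamma.$$
Since $D$ has Lipschitz constant at most $\Lambda$, the terms with $D$ and $f_0$ change by at most $\Lambda r^\gamma$. Also $\tilde X(T+)\ge-\Lambda r^\gamma$, because $(T-\bar s)^a\le(T-s)^a$. As $g$ is nondecreasing, the terminal reward decreases by at most $\Lambda r^\gamma$.

In the quadratic term, the changes in $h_0$ and $c$ cost at most $\Lambda r^\gamma$, while the cusp yields the gain of Lemma 2.3. Optimality therefore implies
$$\mathbb E\,(\xi\otimes\xi)\{r/4\le t-s\le r/2\}\le Cr^{\gamma-a}.$$
Summing over dyadic scales, we obtain
$$\mathbb E\,(\xi\otimes\xi)\{0<|t-s|\le r\}\le Cr^{\gamma-a},\qquad r\le1.\tag{3.4}$$

*Step 3: combining the estimates.* Let $z=\xi[v,v+r)$, let $d\ge0$ be the size of the largest atom in this window, and put $w(v)=z-d$. The squares of the atoms in the window sum to at most $dz$. Hence the pairs of distinct points in the window have mass at least $z^2-dz\ge w(v)^2$. By (3.4),
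$$\mathbb E\int w(v)^2dv\le Cr^{1+\gamma-a}.$$

Let $W(\varepsilon)$ be the mass of $\xi$ that remains after deleting all atoms larger than $\varepsilon$. Each point belongs to a set of windows of measure $r$, so
$$rW(\varepsilon)\le\int w(v)dv+\varepsilon L(r).$$
The function $w$ vanishes outside a set of measure $L(r)$. The Cauchy–Schwarz inequality and (3.3) give
$$\mathbb EW(\varepsilon)\le o(r^{\gamma/2-a})+C\varepsilon r^{-a}.$$
Taking $\varepsilon=0$ and $r\to0$ proves point 1, including the case $2a=\gamma$.

Taking $r=\varepsilon^{2/\gamma}$ gives $\mathbb EW(\varepsilon)\le C\varepsilon^{1-2a/\gamma}$. The atoms with sizes in $(\varepsilon/2,\varepsilon]$ thus contribute at most $C\varepsilon^{p-2a/\gamma}$ to $\mathbb E\sum(\Delta\xi)^p$. Summing over dyadic $\varepsilon\le1$ proves point 3, since the larger atoms are controlled by the moments of $|\xi|$. $\square$

### 3.2 Sharpness of the condition

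In this subsection $T=1$, $K<\infty$, and $\mathbb G=\mathbb F$ is the filtration of $B$. Fix $0<\alpha\le1/2$. Let $\rho$ be the Bessel process given by
$$d\rho^2=(2-2\alpha)dt+2\rho\,dB,\qquad\rho(0)=0,$$
and set $R=\rho^{2\alpha}$. We use the decomposition (see [11])
$$R=Y+\ell,\qquad d[Y]=4\alpha^2R^{2-1/\alpha}dt.$$
Here $Y$ is a continuous martingale. The local time $\ell$ is continuous, nondecreasing and nonzero, and it increases only where $R=0$. For $\alpha=1/2$, $R$ is reflected Brownian motion.

Our candidate is $\hat\xi(t)=\ell(t)\wedge K$. For another control $\xi\in\mathcal K$, put $\eta=\xi-\hat\xi$, $\eta(t)=\eta(-\infty,t)$, $\eta_1=\eta[0,1]$, and
$$\mathcal Q=\mathbb E\Big[\eta_1^2+\int_0^1\eta(t)^2dt+\int R^2d\xi\Big].$$
The following Hardy-type inequality takes the place of concavity.

**Lemma 3.3** *If $\alpha<a<1$, there is a constant $C=C(a,\alpha)$ such that, for all $\xi\in\mathcal K$,*
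$$-\mathbb E\iint|t-s|^ad\eta(s)d\eta(t)\le C\mathcal Q.$$

Proof. For a function $F$, write $\overline{F(\eta)}(t)=\int_0^1F(\eta(t)+z\Delta\xi(t))dz$. For $F\in C^1$ the chain rule reads
$$dF(\eta)=\overline{F'(\eta)}\,d\xi-F'(\eta)\,d\hat\xi.$$
Let $\eta^\pm$ be the positive and negative parts of the function $\eta(t)$, and define $d\mu=2\,\overline{\eta^-}\,d\xi$.

*Step 1: a weighted estimate.* Choose $\chi$ smooth and positive on $(0,\infty)$, equal to $x+x^{a/\alpha}$ on $[0,1]$, and constant on $[2,\infty)$. Since $a>\alpha$, $\chi'$ is absolutely continuous, $\chi'(0)=1$, and for some $c_1>0$,
$$2\alpha^2x^{2-1/\alpha}\chi''(x)\ge c_1x^{(a-1)/\alpha}-C.$$
Apply the Itô–Tanaka formula to $\chi(R)$ and integrate $\eta^2\chi(R)$ by parts. As $\chi(R)d\hat\xi=0$, we obtain
$$\mathbb E\int\eta^2d\ell+c_1\mathbb E\int_0^1\eta^2R^{(a-1)/\alpha}dt\le C\mathcal Q+\mathbb E\int\chi(R)d\mu.$$
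The chain rule for $(\eta^-)^3$ gives $\int\overline{(\eta^-)^2}d\xi\le\int\eta^2d\ell$. Since $2\eta^-\chi(R)\le\frac12(\eta^-)^2+CR^2$, it follows that
$$\mathbb E\int\chi(R)d\mu\le\frac12\mathbb E\int\eta^2d\ell+C\mathcal Q.$$
The right side is finite because $|\eta(t)|\le K$. Combining the two inequalities gives
$$\mathbb E\int_0^1\eta^2R^{(a-1)/\alpha}dt+\mathbb E\int\chi(R)d\mu\le C\mathcal Q.\tag{3.5}$$

*Step 2: reduction to (3.5).* Let $m$ be the measure $a(1-a)r^{a-2}dr$ on $(0,1)$, plus an atom of size $a$ at $1$. For $0<x\le1$,
$$x^a=\int\min(x,r)m(dr),\qquad m[x,1]=ax^{a-1},\qquad\int_{(0,x]}r\,m(dr)\le x^a.$$
Fubini's theorem gives
$$\iint(r-|t-s|)^+d\eta\,d\eta=\int_{\mathbb R}(\eta(v+r)-\eta(v))^2dv.\tag{3.6}$$
Since $\min(x,r)=r-(r-x)^+$, it suffices to bound the $m(dr)$-integral of (3.6) in expectation. We treat $f=\eta^+$ and $f=\eta^-$ separately. Expanding the square,
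$$\int_{\mathbb R}(f(v+r)-f(v))^2dv\le r\eta_1^2+2\int_0^1f(v)\big(f(v)-f(v+r)\big)dv.\tag{3.7}$$

Let $\theta_v$ be the minimum of $R(v)^{1/\alpha}$ and the time that $R$ needs after $v$ to leave $(R(v)/2,2R(v))$. When started from $1$, $R$ leaves $(1/2,2)$ before time $x$ with probability $O(x)$. Scaling and the Markov property therefore give
$$\mathbb E[\theta_v^{a-1}\mid\mathcal F_v]=CR(v)^{(a-1)/\alpha}.$$

For $r>\theta_v$, bound the last integrand in (3.7) by $\eta(v)^2$. After integration against $m$, this range is controlled by the first term of (3.5).

For $r\le\theta_v$, we have $\hat\xi[v,v+r)=0$, so $\eta$ is nondecreasing on $[v,v+r]$. The integrand is then nonpositive for $f=\eta^+$. For $f=\eta^-$ it is at most
$$f(v)^2-f(v+r)^2=\mu[v,v+r).$$
Moreover, $r\le(2R(t))^{1/\alpha}$ for all $t\in[v,v+r)$. This range thus contributes at most a constant times
$$\mathbb E\int\min\{1,(2R)^{a/\alpha}\}d\mu\le C\,\mathbb E\int\chi(R)d\mu,$$
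which is controlled by the second term of (3.5). $\square$

**Theorem 3.4 (Optimality of local time)** *Let $0<a<1$, $0<\gamma\le1$ and $2a>\gamma$. Take $\alpha=1/2$ if $a>1/2$, and $\alpha\in(\gamma/2,a)$ otherwise. Let $b=\sigma=f_0=g=0$ and*
$$h(t,s)=1-(t-s)+\varepsilon(t-s)^a.$$
*For every sufficiently small $\varepsilon>0$ there is a process $\phi$ such that $\mathbf H(a,\gamma)$ holds and $\hat\xi=\ell\wedge K$ is the unique maximiser of $\bar J$.*

Proof. With $k$ as in (3.2), put
$$V(t)=\int_0^1k(s,t)d\hat\xi(s),\qquad\phi(t)=\mathbb E[V(t)\mid\mathcal F_t]-R(t)^2.$$
Then $\mathbb E\int\phi\,d\xi=\mathbb E\int(V-R^2)d\xi$ for all $\xi\in\mathcal K$, and $\int R^2d\hat\xi=0$. Completing the square gives
$$\bar J(\hat\xi)-\bar J(\xi)=\mathbb E\Big[\int R^2d\xi+\frac12\iint k\,d\eta\,d\eta\Big].$$
By (3.6) with $r=1$,
$$\iint(1-|t-s|)d\eta\,d\eta=\int_0^1\{\eta^2+(\eta_1-\eta)^2\}dt\ge\frac13\Big(\eta_1^2+\int_0^1\eta^2dt\Big).$$
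Lemma 3.3 now yields $\bar J(\hat\xi)-\bar J(\xi)\ge(\frac16-C\varepsilon)\mathcal Q$. This proves optimality and uniqueness.

It remains to check $\mathbf H(a,\gamma)$. The process $V$ is bounded and absolutely continuous, with $|V'(t)|\le C\int_0^1|t-s|^{a-1}d\ell(s)$. Hence $\phi$ is a continuous martingale plus
$$A(t)=\int_0^t\mathbb E[V'(s)\mid\mathcal F_s]ds-[Y](t).$$

We use the Garsia–Neveu inequality [10, Chapter VI]. Let $U$ be continuous, adapted and nondecreasing, and suppose that $\mathbb E[U(t')-U(\tau)\mid\mathcal F_\tau]\le\mathbb E[\Xi\mid\mathcal F_\tau]$ for all stopping times $\tau\in[t,t']$. Then $\|U(t')-U(t)\|_p\le p\|\Xi\|_p$ for $p\ge1$.

The conditional mean increments of $\ell$ and $[Y]$ are largest when $R$ starts at $0$. For $\ell$ this follows from the strong Markov property, and for $[Y]$ from the comparison theorem and $\alpha\le1/2$. By scaling, their increments over intervals of length $r$ are therefore $O(r^\alpha)$ and $O(r^{2\alpha})$ in every $L^p$.

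If $a>1/2$, then $\ell$ is Hölder of some order greater than $1-a$, with constant $\Lambda$. So $|V'|\le\Lambda$. Since $[Y](t)=t$, Doob's inequality shows that $A$ is Lipschitz with constant $\Lambda$.

If $a\le1/2$, we use
$$\int_t^{t+r}|V'(v)|dv\le C\int_0^1\min\{r^a,r|t-s|^{a-1}\}d\ell(s).$$
Splitting $|t-s|$ dyadically and using $a+\alpha<1$, we find that the right side is $O(r^{a+\alpha})$ in every $L^p$. By the Garsia–Neveu inequality, the increments of $A$ are $O(r^{2\alpha})$ in every $L^p$. Since $2\alpha>\gamma$, Kolmogorov's criterion finishes the proof. $\square$

In this example the optimal state is $\hat X=p-R^2$, where $p(t)=\mathbb E[\int_t^1h(s,t)d\hat\xi(s)\mid\mathcal F_t]$. Thus the stock stays below a random barrier and is harvested only on it, as envisaged in [2].

### 3.3 Finitely many pulses under pre-harvest prices

Paying at the pre-harvest price removes the diagonal from the quadratic term in (3.2). Formally, this is a cusp of order $a=0$. It gives a stronger conclusion and allows state-dependent noise.

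**Theorem 3.5** *Let $\phi\in C^1$ and $h\in C^2$ be deterministic, with $h(t,t)>0$. Assume $\partial_xf_1\ge\kappa>0$. Then every maximiser $\xi$ of $J$ over $\mathcal K$ is a finite sum of pulses a.s., and*
$$\mathbb E[\#\operatorname{supp}\xi]\le1+C/\kappa.$$
*Here $C$ depends only on $T$, $\min_th(t,t)$, upper bounds on the data, and the moments of $|\xi|$. If $K<\infty$, a maximiser exists in $\mathcal K$.*

Proof. Existence is proved in Theorem 5.1. In differential form, (3.1) reads
$$dX=\beta(t)dt+\sigma(t,t,X)dB-h(t,t)d\xi,$$
where
$$\beta(t)=\phi'(t)+b(t,t,X(t))+\int_0^t\partial_tb\,ds+\int_0^t\partial_t\sigma\,dB(s)-\int_{[0,t)}\partial_th\,d\xi(s).$$
Round the catch. By Lemma 2.2 and integration by parts, $\int_{[0,t)}h(t,s)d\eta(s)$ and $\int_{[0,t)}\partial_th(t,s)d\eta(s)$ are bounded by $C\delta$ and have average zero. The Burkholder–Davis–Gundy (BDG) inequality and Gronwall's lemma give, for every $p\ge2$,
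$$\|\sup_t|\tilde X(t)|\|_p+\sup_t\|\tilde\beta(t)\|_p\le C\delta.\tag{3.8}$$
Now average the equation for $\tilde X$, using the stochastic Fubini theorem. For $\psi=b,\sigma,\partial_tb,\partial_t\sigma$, Taylor's formula gives $|\langle\tilde\psi(t,s)\rangle|\le C|\langle\tilde X(s)\rangle|+C\langle\tilde X(s)^2\rangle$. The same two inequalities then yield
$$\|\sup_t|\langle\tilde X(t)\rangle|\|_p+\sup_t\|\langle\tilde\beta(t)\rangle\|_p\le C\delta^2.\tag{3.9}$$
Both estimates also hold for $\tilde X(T+)$.

Define
$$F(t,x)=\frac1{h(t,t)}\int_0^xf_1(t,z)dz,\qquad\Pi(t,x,d)=\int_0^d\{f_1(t,x)-f_1(t,x-h(t,t)z)\}dz.$$
Itô's formula gives
$$\begin{aligned}\mathbb E\int f_1d\xi={}&F(0,\phi(0))-\mathbb EF(T,X(T+))+\mathbb E\int_0^T\big\{F_t+F_x\beta+\tfrac12F_{xx}\sigma(t,t,X)^2\big\}dt\\&+\mathbb E\sum_t\Pi(t,X(t),\Delta\xi(t)).\end{aligned}$$
Apart from this last sum, $J$ is built from $C^2$ functions of $(X,\beta)$ whose derivatives have polynomial growth. By (3.8) and (3.9), that part of $J$ changes on average by $O(\delta^2)$.

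For the sum, put $\kappa'=\kappa\min_th(t,t)$. We have
$$\Pi_{dd}\ge\kappa',\qquad|\Pi_d|+|\Pi_x|+|\Pi_{xx}|+|\Pi_{xd}|\le Cd.$$
Write $d=\Delta\xi(t)$ and $d'=d+\eta\{t\}$, so that $|d'-d|\le2\delta$. Changing first $d$ and then $x$, we obtain
$$\tilde\Pi\ge\Pi_d\,\eta\{t\}+\Pi_x\tilde X+\frac{\kappa'}2\eta\{t\}^2-C(d+d')(\delta|\tilde X|+\tilde X^2),$$
with the derivatives evaluated at $(t,X(t),d)$.

Sum over $t$ and take $\mathbb E\langle\cdot\rangle$. The first term contributes zero. Since $\sum(d+d')\le2|\xi|+1$, the second and fourth contribute $O(\delta^2)$. Formula (2.1) with $k=\mathbf 1_{\{s=t\}}$ gives $\langle\sum\eta\{t\}^2\rangle\ge\delta^2\nu_\delta\{s<t\}$. Optimality therefore implies
$$\mathbb E\,\nu_\delta\{s<t\}\le C/\kappa.$$

If the support contains $n\ge2$ points, there are $n$ disjoint intervals of positive mass. A pair $(s,t)$ is separated by at most two of them. By (2.3), $\liminf_{\delta\to0}\nu_\delta\{s<t\}\ge n/12$. Fatou's lemma completes the proof. $\square$

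## 4 Application to harvesting with multiplicative noise

### 4.1 Smooth memory and pre-harvest prices

We return to (1.1)–(1.2), which is Problem 4.1 of [2]. The reward is affine in the size of a single pulse. Without a quota, the value is therefore infinite as soon as one pulse does better than no harvesting. Theorem 3.5, with $f_1(t,x)=x$ and $g(x)=\theta x$, gives the following.

**Theorem 4.1** *Let $b_0,\sigma_0,h$ be deterministic and $C^3$, let $h(t,t)>0$, and let $\theta$ have moments of all orders. For any subfiltration $\mathbb G$, every maximiser of (1.2) over $\mathcal K$ is a finite sum of pulses, whose number has finite mean. If $K<\infty$, a maximiser exists.*

In particular, a nonzero local time is never optimal in this model.

### 4.2 Fractional growth and mean prices

Now let $\mathbb G=\mathbb F$ and $h=1$, let $\sigma_0$ be constant, and take
$$b_0(t,s)=\lambda(t-s)^{a-1}-\mu,\qquad\lambda>0,\quad\mu\in\mathbb R,\quad0<a<\tfrac12.$$
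The harvesting kernel has no cusp, but we shall see that the growth term creates one. Let $x_0\ge0$, let $\theta\ge0$ have moments of all orders, and put
$$\bar J(\xi)=\mathbb E\Big[\theta X(T+)+\int\tfrac12(X(t)+X(t+))d\xi(t)\Big].$$
Set $Z(t)=\sigma_0B(t)-\mu t$, and let $M$ solve $dM=M\,dZ$ with $M(0)=1$. We admit the controls $d\xi=M\,d\zeta$ with $\zeta\in\mathcal K$. For $K=\infty$ this is just the class $\mathcal K$. For $K<\infty$ the quota is indexed to the environmental factor $M$.

The solution of $e(t)=1+\lambda\int_0^t(t-s)^{a-1}e(s)ds$ is
$$e(t)=\sum_{n\ge0}\frac{(\lambda\Gamma(a))^nt^{na}}{\Gamma(na+1)}.$$
It equals $\lambda t^a/a$ plus a $2a$-Hölder function. Let $G$ solve
$$G(t,s)=e(t-s)+\int_s^te(t-v)G(v,s)dZ(v).$$

**Lemma 4.2** *The field $\mathcal E(t,s)=\frac{M(s)}{M(t)}G(t,s)-e(t-s)$ has a version with $\|\mathcal E\|_{C^{0,2a}}\le\Lambda$.*

Proof. By BDG and Gronwall, $G$ is bounded in every $L^p$. Write $\mathcal O$ for terms that are $O(r^{a+1/2})$ in every $L^p$, uniformly in $s,t$. Put $e_r(x)=e(x+r)-e(x)$. Since $0\le e_r(x)\le C\min(r^a,rx^{a-1})$ and $a<1/2$,
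$$\|e_r\|_{L^2(0,T)}+\sup_{x\le T}\sqrt{x+r}\,e_r(x)\le Cr^{a+1/2}.\tag{4.1}$$

For the first variable, we have
$$G(t+r,s)-G(t,s)=e_r(t-s)+\int_s^te_r(t-v)G\,dZ+\int_t^{t+r}e(t+r-v)G\,dZ.$$
The first integral is $\mathcal O$, and the whole increment is $O(r^a)$ in $L^p$. Consequently the last integral equals $G(t,s)(Z(t+r)-Z(t))+\mathcal O$. Thus
$$G(t+r,s)=\frac{M(t+r)}{M(t)}G(t,s)+e_r(t-s)+\mathcal O.$$
Multiply by $M(s)/M(t+r)$, which is $1+O(\sqrt{t-s+r})$ in $L^p$. By (4.1), $\mathcal E(t+r,s)-\mathcal E(t,s)=\mathcal O$.

For the second variable, let $s'=s+r\le t$ and $U(t)=G(t,s)-\frac{M(s')}{M(s)}G(t,s')$. For $v\in[s,s']$ we have $e(t-v)G(v,s)=e(t-s')+O(r^a)$ in $L^p$. Hence
$$U(t)=e_r(t-s')+\mathcal O+\int_{s'}^te(t-v)U(v)dZ(v).$$
By (4.1), BDG and Gronwall, $U(t)=e_r(t-s')+\mathcal O$. Multiplying by $M(s)/M(t)$ gives $\mathcal E(t,s)-\mathcal E(t,s')=\mathcal O$.

Kolmogorov's criterion now applies, because $a+1/2>2a$. $\square$

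The state has the representation
$$X(t)=x_0G(t,0)-\int_{[0,t)}G(t,s)d\xi(s).$$
For controls carried by a deterministic grid this follows from linearity. The general case follows by delaying the control to finer and finer grids.

Put $q(t)=\exp((\sigma_0^2-2\mu)t)$. Then $M^2/q$ is an exponential martingale. It defines a probability measure $Q$, and the variables with moments of all orders are the same under $P$ and $Q$. The process $X^*=qX/M$ satisfies
$$X^*(t)=x_0h^*(t,0)-\int_{[0,t)}h^*(t,s)d\zeta(s),\qquad h^*(t,s)=q(t)\{e(t-s)+\mathcal E(t,s)\},$$
and
$$\bar J(\xi)=\mathbb E_Q\Big[\frac{\theta}{M(T)}X^*(T+)+\int\tfrac12(X^*(t)+X^*(t+))d\zeta(t)\Big].$$
By Lemma 4.2, $\mathbf H(a,2a)$ holds under $Q$, with $c=\lambda q/a$ and $N=0$. The one-sided condition on $A(t)=x_0h^*(t,0)$ holds because $x_0\ge0$. Theorem 3.2 applies to $\zeta$ and gives:

**Theorem 4.3** *In the model of this subsection, with $0<a<1/2$, every optimal control is purely atomic, and its support has upper box dimension at most $a$.*

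**Remark 4.4** For $a>0$ we have not shown that the number of pulses is finite, and existence is obtained only on an extension of the probability space. Theorem 3.4 shows that the threshold is sharp within the class $\mathbf H(a,\gamma)$. It does not decide the particular model of this subsection for $a\ge1/2$.

## 5 Appendix

**Theorem 5.1** *Let $K<\infty$.*

1. *Under $\mathbf H(a,\gamma)$, $\bar J$ has a maximiser on an extension of the probability space on which $\mathbb F$-martingales remain martingales.*
2. *Under the assumptions of Theorem 3.5, $J$ has a maximiser on the original space.*

Proof. We adapt the compactness and extreme point method used for randomised stopping times in [7, 12].

*Step 1: randomised controls.* Let $\mathcal M$ be the set of measures on $[0,T]$ of mass at most $K$. It is compact and metrisable in the weak topology. Let $\mathcal M_t$ be the $\sigma$-field generated by the restriction to $[0,t]$. Let $\mathcal R$ be the convex set of probability kernels $\pi(\omega,d\xi)$ such that $\pi(\cdot,S)$ is $\mathcal G_t$-measurable for all $t$ and $S\in\mathcal M_t$.

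We use two facts about Young measures [18]. The set of all kernels into $\mathcal M$ is weak-$*$ compact. Also, $\pi\mapsto\mathbb E\int j\,d\pi$ is upper semicontinuous if $j$ is jointly measurable, upper semicontinuous in $\xi$, and bounded in modulus by an integrable function of $\omega$.

Since $\mathbb G$ is right-continuous, the condition at $t<T$ can be tested with continuous functions of $f\xi$, where $f$ is continuous and vanishes on $[t,T]$. Hence $\mathcal R$ is closed, and so compact.

Given $\pi\in\mathcal R$, equip $\Omega\times\mathcal M$ with $P(d\omega)\pi(\omega,d\xi)$. Enlarge both filtrations by $(\mathcal M_t)$ and take the usual augmentations. The defining condition ensures that martingales are preserved. It also ensures that the conditional law, given $\mathcal F$, of any control on this extension belongs to $\mathcal R$.

*Step 2: semicontinuity.* In case 1, the reward (3.2) is continuous in $\xi$ and bounded by $\Lambda$. Indeed, $k$ is continuous, and weak convergence of controls implies bounded convergence of $H$ a.e. and at $T+$. A maximiser over $\mathcal R$ therefore exists, and the coordinate control is optimal on its extension. This proves 1.

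In case 2, put $Z=X+H$ and divide $[0,T]$ into $n$ equal cells. Define $Z^n$ and $X^n=Z^n-H$ by the following Euler scheme. In $b$ and $\sigma$, replace $s$ by the left endpoint of its cell, and replace $X(s)$ by the mean of $X^n$ over the preceding cell (by $0$ on the first cell).

Uniformly over controls, $H$ has bounded variation and $\mathbb E|Z(t)-Z(s)|^2\le C|t-s|$. BDG and Gronwall thus give
$$\|\sup_t|Z^n(t)-Z(t)|\|_2\le Cn^{-1/2},$$
uniformly over controls and extensions. So $J$ is the uniform limit of $\mathbb E\int j_n\,d\pi$, where $j_n(\omega,\xi)$ is the reward computed from $X^n$.

For fixed $n$, $Z^n$ is an explicit function of $(B,\xi)$. It is bounded by $\Lambda$ and is continuous in $\xi$ with values in $C[0,T]$. The difference $H(t)-h(t,t)\xi[0,t)$ is jointly continuous in $(t,\xi)$, while $\xi[0,t)$ is jointly lower semicontinuous. Since $h(t,t)>0$ and $f_1$ increases in $x$, the function $f_1(t,X^n(t))$ is jointly upper semicontinuous. It is therefore a decreasing limit of continuous functions, and its $\xi$-integral is upper semicontinuous in $\xi$. The other terms of $j_n$ are continuous.

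Thus $J$ is affine and upper semicontinuous on $\mathcal R$. By Bauer's maximum principle, it attains its maximum at an extreme point $\pi$. The bound in Theorem 3.5, applied on the extension, shows that $\pi$ is carried by measures with finite support.

*Step 3: removing the randomisation.* Suppose that the first $i-1$ pulses are functions of $\omega$ alone. Let $\tau$ and $d$ be the time and size of the $i$-th pulse, with $(\tau,d)=(\infty,0)$ if there is none.

Put $\Phi(t)=\pi(\tau\le t)$, $\Phi(\infty)=1$, and $u=\Phi(\tau)+\Phi(\tau-)$. Then $0\le u\le2$, $\int u\,d\pi=1$, and $\int_{\{\tau\le t\}}u\,d\pi=\Phi(t)^2$.

We claim that $u\pi\in\mathcal R$. On $\{\tau\le t\}$, $u$ is $\mathcal G_t\otimes\mathcal M_t$-measurable. On $\{\tau>t\}$, the restriction of $\xi$ to $[0,t]$ is determined by $\omega$. Hence, for $S\in\mathcal M_t$,
$$\int_{S\cap\{\tau>t\}}u\,d\pi=(1+\Phi(t))\,\pi(S\cap\{\tau>t\}),$$
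which is $\mathcal G_t$-measurable. This proves the claim, and it follows that $(2-u)\pi\in\mathcal R$ too. Extremality gives $u\pi=\pi$, so $\Phi^2=\Phi$. Thus $\tau$ is a function of $\omega$, and is a $\mathbb G$-stopping time.

Next take $u=1+(d-\int d\,d\pi)/K$. On $\{\tau\le t\}$ it is again $\mathcal G_t\otimes\mathcal M_t$-measurable. On $\{\tau>t\}$, $\pi$ is trivial on $\mathcal M_t$, so $u\pi$ and $\pi$ agree there. Therefore $u\pi$ and $(2-u)\pi$ belong to $\mathcal R$, and extremality shows that $d$ is a function of $\omega$.

By induction, $\pi(\omega,\cdot)$ is a point mass a.s. The corresponding control belongs to $\mathcal K$ and is optimal. $\square$

## References

[1] E. Abi Jaber and E. Neuman. Optimal liquidation with signals: the general propagator case. arXiv:2211.00447.

[2] N. Agram, S. Labed, B. Øksendal and S. Yakhlef. Singular control of stochastic Volterra integral equations. *Acta Math. Sci.* 42 (2022).

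[3] L. H. R. Alvarez. Singular stochastic control in the presence of a state-dependent yield structure. *Stochastic Process. Appl.* 86 (2000).

[4] L. H. R. Alvarez, E. Lungu and B. Øksendal. Optimal multi-dimensional stochastic harvesting with density-dependent prices. arXiv:1406.7668.

[5] L. H. R. Alvarez and L. A. Shepp. Optimal harvesting of stochastically fluctuating populations. *J. Math. Biol.* 37 (1998).

[6] D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209 (2013).

[7] J. R. Baxter and R. V. Chacon. Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* 40 (1977).

[8] J. A. Carrillo, A. Figalli and F. S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. *Ann. Inst. H. Poincaré C* 34 (2017).

[9] T. De Angelis, G. Ferrari and J. Moriarty. A solvable two-dimensional singular stochastic control problem with non convex costs. arXiv:1411.2428.

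[10] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

[11] C. Donati-Martin, B. Roynette, P. Vallois and M. Yor. On constants related to the choice of the local time at 0, and the corresponding Itô measure for Bessel processes with dimension $d=2(1-\alpha)$, $0<\alpha<1$. *Studia Sci. Math. Hungar.* 45 (2008).

[12] G. A. Edgar, A. Millet and L. Sucheston. On compactness and optimality of stopping times. *Lecture Notes in Math.* 939, Springer, 1982.

[13] K. Erdlenbruch, A. Jean-Marie, M. Moreaux and M. Tidball. Optimality of impulse harvesting policies. *Econom. Theory* 52 (2013).

[14] J. Gatheral, A. Schied and A. Slynko. Transient linear price impact and Fredholm integral equations. *Math. Finance* 22 (2012).

[15] G. Kitagawa. Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *J. Comput. Graph. Statist.* 5 (1996).

[16] Z. Liu and M. Zervos. The solution to an impulse control problem motivated by optimal harvesting. *J. Math. Anal. Appl.* 542 (2025).

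[17] E. M. Lungu and B. Øksendal. Optimal harvesting from a population in a stochastic crowded environment. *Math. Biosci.* 145 (1997).

[18] M. Valadier. Young measures. *Lecture Notes in Math.* 1446, Springer, 1990.
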